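# The Exact Power Exponent of Remote Estimation with Successive Interference Cancellation over Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much transmission power a remote Kalman filter needs to approach its lossless performance when $N$ sensors share a channel. The fading is independent Rayleigh and is unknown when the powers are chosen. The receiver uses ideal Successive Interference Cancellation (SIC) with a fixed threshold $\alpha$. For detectable and reachable systems with invertible dynamics and nonzero output matrices, we prove that the least excess error at mean power $\rho$ is of order $\rho^{-1/H_N}$. The number $H_N$ is given explicitly, for every $N$ and $\alpha$, by the renewal function of a fair die. We also show that the largest mean number of packets decoded in one slot with total received power $\rho$ is asymptotic to $\kappa\log\rho/\log\log\rho$, where $\kappa$ is the sum of the faces of the die. For equal channel gains, we determine how many power levels are needed to avoid an error floor. Without SIC, we show that optimal actions never activate more than $\lceil1/\alpha\rceil$ sensors when power is penalized and the optimal cost is finite.

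## 1 Introduction

Receivers that decode several overlapping packets allow all the sensors of a networked system to report in every sampling period. A remote estimator could then work almost as well as a wired one, provided that the sensors spend enough power and divide it properly.

Pezzutto, Schenato and Dey [1] introduced a model for this situation, with Rayleigh fading, selectable powers, and receivers with and without SIC. They compute the arrival probabilities for two sensors and obtain numerically the curve of mean error against mean power. In their two-sensor examples SIC gives a large gain, and the benefit of additional power levels quickly saturates. It is natural to ask how fast this curve descends for a general number of sensors, and which powers achieve the descent.

Analytical work on estimation over lossy networks has largely concerned the boundedness of the error [2,3], also under non-orthogonal access [4]. In communications, the outage probability of SIC for given mean powers has been analyzed in [5,6], and the number of decoded packets for identically distributed signals in [7,8]. Error floors, and their removal for a pair of users by an adaptive decoding order, are discussed in [9]. The recent high-power analysis of error rates in [10] keeps the ratios between the mean powers fixed. Separating the users by a constant power back-off is proposed in [11]. To the best of our knowledge, the optimum over all power allocations has not been determined for general $N$ and $\alpha$.

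The aim of this paper is to find this optimum up to constant factors. The contributions are the following.

(i) We determine the least loss probability and the least mean number of lost packets under SIC, up to factors that depend only on $\alpha$. We also find the exact asymptotics of the largest throughput.

(ii) We deduce the exact exponent of the error–power curve over all feedback policies. For equal gains we find the number of levels that avoids a floor and, if $1/\alpha$ is not an integer, the number that attains the exponent.

(iii) For many identical decoupled systems, we find a sharp threshold on the logarithm of the power needed for the excess error per system to vanish.

(iv) Without SIC, we give a sharp bound on the number of sensors active in an optimal action.

Reducing an outage probability to a linear program in power exponents is an idea from [12], and superposed layers with different exponents are used for a single source in [13]. Here the main tasks are to identify the dominant failures when the decoding order is random, to do so uniformly in $N$, and to solve the resulting program.

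Sec. 2 gives the model and Sec. 3 characterizes the channel. Sec. 4 and Sec. 5 treat the two receivers, Sec. 6 treats decoupled systems, and Sec. 7 gives examples. Proofs are in the appendices.

## 2 Problem formulation

We use the model of [1]. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Logarithms are natural.

### 2.1 System model

Consider
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i=1,\dots,N,$$
with mutually independent white Gaussian noises of covariances $Q\ge0$ and $R_i>0$. Let $C$ stack the matrices $C_i$. If $\Gamma(k)$ is the set of sensors decoded in slot $k$, the prediction error covariance evolves from $P(0)>0$ as $P(k+1)=\Phi_{\Gamma(k)}(P(k))$, where
$$\Phi_\Gamma(P)=A\Big(P^{-1}+\sum_{i\in\Gamma}C_i'R_i^{-1}C_i\Big)^{-1}A'+Q.$$
This map is nondecreasing in $P$ and nonincreasing in $\Gamma$.

**Standing assumption.** The pair $(A,C)$ is detectable, $(A,\sqrt Q)$ is reachable, $A$ is invertible, and every $C_i$ is nonzero.

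Invertibility holds for any sampled continuous-time system. By standard filtering theory [14], the lossless recursion converges to a fixed point $\bar P>0$, and the steady-state predictor gain $\bar K$ makes $A-\bar KC$ stable.

### 2.2 Channel and receiver model

The noise power is normalized to one. An action is a vector $u$ of nonnegative transmission powers, with total $|u|=\sum_iu_i$. The received powers $Y_i$ are independent exponential variables with means $g_i=s_iu_i$, where the gains $s_i>0$ are fixed. The fading is independent across slots. A silent sensor has $Y_i=0$ and its packet counts as lost.

The *simple receiver* decodes sensor $i$ if $Y_i>\alpha(1+\sum_{j\ne i}Y_j)$. The *SIC receiver* examines the signals from the strongest to the weakest. It decodes sensor $i$ if
$$Y_i>\alpha\Big(1+\sum_{j:\,Y_j<Y_i}Y_j\Big),$$
and it stops at the first failure.

### 2.3 The error–power curve

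A policy chooses $u(k)$ from the past arrivals, possibly with independent randomization. We study
$$D(\rho)=\inf\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\big(\mathbb E\operatorname{Tr}P(k)-\operatorname{Tr}\bar P\big),$$
where the infimum is over the policies with $\limsup_K K^{-1}\sum_{k<K}\mathbb E|u(k)|\le\rho$.

**Remark 1.** We allow arbitrary powers, so our lower bounds hold for every choice of the finite power sets of [1]. Our upper bounds use finitely many levels, chosen according to $\rho$.

## 3 Channel characterization

This section concerns the SIC receiver, and all implied constants depend only on $\alpha$. Set
$$q=\lceil1/\alpha\rceil,\qquad L=\lfloor1/\alpha\rfloor+1.$$
Thus $L=q+1$ if $1/\alpha$ is an integer, and $L=q$ otherwise.

Label the sensors so that $g_1\ge\dots\ge g_N>0$, and define
$$m_i=\frac{g_{i+L}^{\,q}}{g_ig_{i+1}\cdots g_{i+q-1}}\quad(1\le i\le N-L),\qquad F_j=\frac1{g_j}+\sum_{i=1}^{j-L}m_i .$$

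**Lemma 2.**

(a) For every $j$, sensor $j$ is lost with probability $\gtrsim\min\{1,F_j\}$.

(b) The probability that some packet is lost is $\lesssim F_N$.

*Proof.* See Appendix A. ∎

Two kinds of failure therefore dominate: the weakest sensor fades into the noise, or $L+1$ consecutive sensors arrive with comparable powers.

To balance these failures, consider a fair die with the $q$ faces $L-q+1,\dots,L$. Let $a_j$ be the probability that the running total of repeated rolls ever equals $j$, with $a_0=1$ and $a_j=0$ for $j<0$. Define
$$H_N=1+\frac1q\sum_{j=0}^{N-L-1}a_j. \tag{1}$$
The sum is the expected number of rolls needed to reach a total of at least $N-L$. The faces add up to
$$\kappa=\begin{cases}q(q+3)/2&\text{if }1/\alpha\text{ is an integer},\\ q(q+1)/2&\text{otherwise.}\end{cases}$$
For $N>L$, Wald's identity gives $N-L\le\kappa(H_N-1)\le N-1$. Since $\kappa\ge L$, we have for every $N\ge1$
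$$N/\kappa\le H_N\le N/\kappa+1. \tag{2}$$

**Lemma 3.**

(a) Let $\omega_i=a_{N-L-i}/q$. Every ordered vector $g$ satisfies $g_N\prod_{i=1}^{N-L}m_i^{-\omega_i}\le g_1$.

(b) For $z\ge1$, the *ladder*
$$g_j=z^{\,1+H_N-H_j},\qquad j=1,\dots,N, \tag{3}$$
has $g_1=z^{H_N}$, $g_N=z$, and $m_i=1/z$ for all $i$.

*Proof.* See Appendix A. ∎

Now consider all nonnegative vectors $g$ with $\sum_ig_i\le\rho$. Let $\varepsilon_N(\rho)$ be the infimum of the probability that some packet is lost, and $\ell_N(\rho)$ the infimum of the mean number of lost packets. Let $\Lambda(\rho)$ be the supremum, also over $N$, of the mean number of decoded packets.

**Proposition 4.** Uniformly in $N\ge1$ and $\rho>0$,
$$\varepsilon_N(\rho)\asymp\min\{1,\,N\rho^{-1/H_N}\}, \tag{4}$$
$$\ell_N(\rho)\asymp G_N(\rho):=\min_{0\le r\le N}\big\{N-r+r^2\rho^{-1/H_r}\big\}, \tag{5}$$
where the term $r=0$ equals $N$. Moreover, as $\rho\to\infty$,
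$$\Lambda(\rho)=(\kappa+o(1))\frac{\log\rho}{\log\log\rho}. \tag{6}$$

*Proof.* See Appendix A. ∎

Without fading, SIC decodes $N$ packets with any total power above $(1+\alpha)^N-1$, so its throughput is of order $\log\rho$. By (6), unknown fading costs a factor of order $\log\log\rho$ that no allocation can recover.

## 4 Optimal power allocation: SIC receiver

The link with estimation is that the excess error is proportional to the loss probability.

**Lemma 5.** There are positive constants $\Delta,\Delta',\varepsilon_0$, depending only on the system, with the following properties.

(a) Under any policy,
$$\mathbb E\operatorname{Tr}P(k+1)-\operatorname{Tr}\bar P\ge\Delta\,\mathbb P(\text{a packet is lost in slot }k)-o(1)\qquad(k\to\infty).$$

(b) If the sets $\Gamma(k)$ are i.i.d. and some packet is lost with probability $\varepsilon\le\varepsilon_0$, then the long-run average excess error is at most $\Delta'\varepsilon$.

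*Proof.* See Appendix B. ∎

We can now state the main result. In this section the constants may depend on $N$, $\alpha$, the gains and the system.

**Proposition 6.** With SIC, as $\rho\to\infty$,
$$D(\rho)\asymp\rho^{-1/H_N}.$$
This order is attained by using a ladder (3) in every slot, with any labelling of the sensors.

*Proof.* See Appendix B. ∎

The exponent does not depend on the dynamics or on the gains. At high power, feedback from the error covariance can improve only the constant factor.

We next restrict the hardware. Let all $s_i=1$. Define $D_M(\rho)$ as $D(\rho)$, except that all sensors must use a common set consisting of zero and $M$ positive levels. This set may be optimized for each $\rho$.

**Proposition 7.** Consider SIC with $s_i=1$ for all $i$.

(a) $D_M(\rho)\to0$ as $\rho\to\infty$ if and only if $M\ge N/L$.

(b) Suppose that $1/\alpha$ is not an integer and $N>L$. Then $D_M(\rho)\asymp\rho^{-1/H_N}$ if $M\ge N-L+1$. If $M\le N-L$, then $D_M(\rho)\gtrsim\rho^{-1/H'}$ for some $H'>H_N$.

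*Proof.* See Appendix B. ∎

At high power, the early saturation in the number of levels observed in [1] therefore does not persist in large networks. The number of levels required grows linearly with $N$.

## 5 Optimal power allocation: simple receiver

Without SIC, $D(\rho)$ stays bounded away from zero for every $N\ge2$. Indeed, if $g_1\ge g_2$, sensor 2 is lost with probability at least $\mathbb P(Y_2\le\alpha Y_1)\ge\alpha/(1+\alpha)$, and Lemma 5(a) applies.

There is also a structural restriction that holds at every power. As in [1], let each sensor have a finite set of powers containing zero, and minimize
$$\mathbb E\sum_{k<K}\beta^k\big(\operatorname{Tr}P(k+1)+\mu|u(k)|\big).$$
Here either $K<\infty$ and $\beta\in(0,1]$, or $K=\infty$ and $\beta\in(0,1)$.

**Proposition 8.** Consider the simple receiver with $\mu>0$ and arbitrary gains and power sets. At every stage and covariance with finite optimal cost-to-go, every optimal action activates at most $\lceil1/\alpha\rceil$ sensors. For each $\alpha$, this bound is attained in some instance.

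*Proof.* See Appendix C. ∎

**Remark 9.** The proposition in Sec. 5 of [1] states that, for orthogonal outputs, two power levels and $K=1$, activating all the sensors is optimal at some covariance. Its proof treats $N=2$ and $\alpha<1$, in agreement with our bound. For the simple receiver with $\mu>0$, the statement does not extend to $N>\lceil1/\alpha\rceil$. At the value $\alpha=0.75$ used in [1], three simultaneous transmissions are never optimal.

## 6 Special case: decoupled systems

Since Proposition 4 is uniform in $N$, we can let the network grow. Take $N$ independent copies of a fixed single-sensor system that satisfies the standing assumption, with $s_i=1$. Denote the total excess error by $D^{(N)}(\rho)$.

**Proposition 10.** With SIC, $D^{(N)}(\rho)\gtrsim G_N(\rho)$ for all $N$ and $\rho$, and $D^{(N)}(\rho)\lesssim G_N(\rho)$ whenever $G_N(\rho)\le c_0N$. The constant $c_0>0$ and the implied constants depend only on $\alpha$ and the fixed system. Moreover,
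$$\frac{D^{(N)}(\rho_N)}N\to0\quad\Longleftrightarrow\quad\liminf_{N\to\infty}\frac{\log\rho_N}{N\log N}\ge\frac1\kappa .$$

*Proof.* See Appendix D. ∎

Tracking $N$ systems with asymptotically lossless accuracy thus takes power $N^{(1+o(1))N/\kappa}$.

## 7 Examples

The table lists exact values computed from (1).

| Threshold | Faces | $H_2$ | $H_3$ | $H_4$ | $H_5$ | $H_6$ | $\kappa$ |
|---|---|---|---|---|---|---|---|
| $\alpha>1$ | 1 | 2 | 3 | 4 | 5 | 6 | 1 |
| $\alpha=1$ | 2 | 1 | 2 | 2 | 3 | 3 | 2 |
| $1/2<\alpha<1$ | 1, 2 | 1 | 3/2 | 7/4 | 17/8 | 39/16 | 3 |
| $\alpha=1/2$ | 2, 3 | 1 | 1 | 3/2 | 3/2 | 7/4 | 5 |
| $1/3<\alpha<1/2$ | 1, 2, 3 | 1 | 1 | 4/3 | 13/9 | 43/27 | 6 |

Consider the drones of [1], with $\alpha=0.75$. For two drones, equal powers give the optimal order $\rho^{-1}$. For four drones, any fixed power ratios leave an error floor, because $m_1$ stays constant. The optimal order is $\rho^{-4/7}$, attained by powers of orders
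$$\rho,\quad\rho,\quad\rho^{5/7},\quad\rho^{4/7}.$$
A constant back-off $g_j/g_{j+1}=t$ gives $F_4=t^3/g_1+2t^{-3}$. Even with the best $t$ for each $\rho$, it only reaches the order $\rho^{-1/2}$.

## 8 Conclusions

For independent Rayleigh fading and ideal SIC, we have found the exponent of the error–power curve, an allocation that attains it, and the asymptotic throughput of the receiver. Without SIC, the threshold alone limits the number of sensors worth activating. We have not determined the leading constant of $D(\rho)$, and imperfect cancellation is not covered.

## Appendix A. Proofs of Sec. 3

Ties between active sensors have probability zero and are ignored. Call a nonempty set $W$ of sensors *blocked* if
$$(1+1/\alpha)\max_{l\in W}Y_l\le1+\sum_{l\in W}Y_l. \tag{A.1}$$
The strongest member of a blocked set fails even after all stronger signals are cancelled. Hence every sensor with $Y_j\le\max_WY_l$ is lost. Conversely, the set of lost sensors is blocked whenever it is nonempty. The letter $c$ denotes positive constants depending only on $\alpha$.

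**Proof of Lemma 2(a).** Let $W_i=\{i,\dots,i+L\}$ and $g=g_{i+L}$. We construct an event $E_i$, determined by the signals in $W_i$, with $\mathbb P(E_i)\gtrsim m_i$. On this event $W_i$ will be blocked and $\max_{W_i}Y_l\ge g$.

Suppose first that $1/\alpha$ is not an integer, so that $\alpha q>1$ and $|W_i|=q+1$. Let $E_i$ be the event that all the signals in $W_i$ lie in $[g,\alpha qg]$. The strongest is then at most $\alpha$ times the sum of the others. Since $g_l\ge g$, signal $l$ lies in this interval with probability at least $(\alpha q-1)e^{-\alpha q}g/g_l$. The product of these bounds is $cm_i$.

Suppose now that $\alpha=1/q$, so that $|W_i|=q+2$. Put $h=g_{i+q}\ge g$ and let $E_i$ be the event
$$Y_{i+q}\in[h,2h],\qquad Y_{i+q+1}\in[g/2,g],\qquad Y_l\in\Big[Y_{i+q}-\frac g{2q},\,Y_{i+q}\Big]\quad(i\le l<i+q).$$
The strongest signal is $Y_{i+q}$, and the others add up to at least $qY_{i+q}$. The first two conditions have constant probability. Given them, the condition on $Y_l$ has probability at least $e^{-2}g/(2qg_l)$, because $g_l\ge h$. Again $\mathbb P(E_i)\gtrsim m_i$.

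Let $B_j=\bigcup_{i\le j-L}E_i$. This event depends only on $Y_1,\dots,Y_j$, and on it every signal of power at most $g_j$ is lost. Events $E_i$ whose indices are congruent modulo $L+1$ are independent. Choosing the residue class with the largest sum of the $m_i$ gives
$$\mathbb P(B_j)\ge1-\exp\Big(-c\sum_{i\le j-L}m_i\Big). \tag{A.2}$$

Sensor $j$ is lost on each of the following events:

- $\{Y_j\le\alpha\}$, of probability $1-e^{-\alpha/g_j}$;
- $E_{j-L}$, if $j>L$;
- $B_{j-1}\cap\{Y_j\le g_j\}$, of probability $(1-e^{-1})\mathbb P(B_{j-1})$.

The largest of these probabilities is $\gtrsim\min\{1,F_j\}$. ∎

**Proof of Lemma 2(b).** We may assume $F_N\le2^{-q}$. Then $g_N\ge1$. Also $(g_{i+L}/g_i)^q\le m_i\le2^{-q}$, so $g_{i+L}\le g_i/2$ and
$$\sum_{l\ge b}g_l\le2Lg_b,\qquad\sum_{l\le b}\frac1{g_l}\le\frac{2L}{g_b}\qquad(1\le b\le N). \tag{A.3}$$

Suppose that the set $W$ of lost sensors is nonempty, and let $y=\max_WY_l$. If $|W|<L$, then $|W|\le1/\alpha$, and (A.1) gives $y\le1$. This has probability at most $\sum_l1/g_l\le2L/g_N$.

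Otherwise let $i_1<\dots<i_L=b$ be the $L$ smallest indices in $W$, and put $T_b=1+\sum_{l>b}Y_l$. By (A.1),
$$(1+1/\alpha-L)\,y+\sum_{r=1}^L(y-Y_{i_r})\le T_b,$$
and all terms on the left are nonnegative. There are two cases.

- If $1/\alpha$ is not an integer, then $Y_{i_r}\le T_b/(1+1/\alpha-L)$ for $r\le q=L$.
- If $1/\alpha$ is an integer, then $|Y_{i_r}-Y_b|\le T_b$ for $r\le q=L-1$.

For a fixed tuple of indices, either condition confines each of $Y_{i_1},\dots,Y_{i_q}$ to an interval of length $\lesssim T_b$ determined by the remaining variables. The density of $Y_l$ is at most $1/g_l$, so the condition has probability
$$\lesssim\frac{\mathbb E\,T_b^{\,q}}{g_{i_1}\cdots g_{i_q}}.$$

Given $b$, the tuple is determined by $i_1,\dots,i_q$, and $i_r\le b-L+r$. By (A.3), the sum over all tuples ending at $b$ is
$$\lesssim\frac{\mathbb E\,T_b^{\,q}}{g_{b-L+1}\cdots g_{b-L+q}}. \tag{A.4}$$
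For $b<N$, Minkowski's inequality and (A.3) give $(\mathbb E\,T_b^q)^{1/q}\le1+2Lq\,g_{b+1}\lesssim g_{b+1}$. Thus (A.4) is $\lesssim m_{b-L+1}$. For $b=N$ we have $T_b=1$, and (A.4) is $\lesssim1/g_N$. Summing over $b=L,\dots,N$ completes the proof. ∎

**Proof of Lemma 3.** The case $N\le L$ is immediate, so let $N>L$. For $l\ge0$, let $\pi_l$ be the probability that one roll exceeds $l$. Then $q\pi_l=\min\{q,L-l\}$ for $l<L$, and $\pi_l=0$ for $l\ge L$. Conditioning on the last running total that is at most $j$ gives the renewal identity
$$\sum_{l\ge0}\pi_la_{j-l}=1\qquad(j\ge0). \tag{A.5}$$

Put $\delta_j=\log(g_j/g_{j+1})\ge0$. Counting the occurrences of each $\delta_j$ gives
$$-\log m_i=\sum_{r=0}^{q-1}(\delta_{i+r}+\dots+\delta_{i+L-1})=q\sum_{l=0}^{L-1}\pi_l\,\delta_{i+L-1-l}. \tag{A.6}$$
Multiplying by $\omega_i$ and summing, we obtain
$$-\sum_{i=1}^{N-L}\omega_i\log m_i=\sum_{j=1}^{N-1}\chi_j\delta_j,\qquad\chi_j=\sum_{l\ge\max\{0,L-j\}}\pi_l\,a_{N-1-j-l}. \tag{A.7}$$
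By (A.5), $\chi_j\le1$. Since $\sum_j\delta_j=\log(g_1/g_N)$, part (a) follows.

For the ladder, $\delta_j=(H_{j+1}-H_j)\log z=q^{-1}a_{j-L}\log z$. Equations (A.6) and (A.5) then give $-\log m_i=\log z\sum_l\pi_la_{i-1-l}=\log z$. ∎

**Proof of Proposition 4.** For a silent sensor set $F_j=\infty$. Lemma 2(a) then holds for all nonnegative ordered vectors $g$.

*Proof of (4).* For the lower bound we may assume that all sensors are active. Set $m_0=1/g_N$ and $\omega_0=1$. Then $0\le\omega_i\le1$ and $\sum_{i\ge0}\omega_i=H_N$. The weighted arithmetic–geometric mean inequality and Lemma 3(a) give
$$F_N\ge\sum_{i\ge0}\omega_im_i\ge H_N\prod_{i\ge0}m_i^{\omega_i/H_N}\ge H_N\,\rho^{-1/H_N}. \tag{A.8}$$
Now apply Lemma 2(a) and (2).

For the upper bound take the ladder with $z=(\rho/(2L))^{1/H_N}$, so that $1/z\le2L\rho^{-1/H_N}$. If $z<2^q$, the right side of (4) is bounded below and there is nothing to prove. Otherwise all $m_i\le2^{-q}$, so (A.3) holds and $\sum_jg_j\le2Lg_1=\rho$. Since $F_N\le N/z$, Lemma 2(b) gives the bound.

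*Proof of (5).* Activating only $r$ sensors gives $\ell_N(\rho)\le N-r+r\varepsilon_r(\rho)$, which proves the upper bound.

For the lower bound fix $g$. The sequence $F_j$ is nondecreasing. Let $r$ be the number of indices with $F_j\le1$. By Lemma 2(a), the mean number of lost packets is $\gtrsim N-r+\sum_{j\le r}F_j$. This suffices if $r=0$.

If $r\ge1$, use $m_0=1/g_r$, the weights $\omega_i$ for the first $r$ sensors, and $H=H_r$. Put $\nu_0=1$ and $\nu_i=r-L-i+1$ for $1\le i\le r-L$. As in (A.8),
$$\sum_{j\le r}F_j\ge\sum_{i\ge0}\nu_im_i\ge H\rho^{-1/H}\prod_{i\ge0}\nu_i^{\omega_i/H}.$$
The $\nu_i$ take each positive integer value at most twice. Hence
$$\sum_{i\ge0}\omega_i\log\frac H{\nu_i}\le2\sum_{1\le\nu\le H}\log\frac H\nu\le2\int_0^H\log\frac Hx\,dx=2H.$$
The product is therefore at least $e^{-2}H$, and (2) gives $\sum_{j\le r}F_j\gtrsim r^2\rho^{-1/H_r}$.

*Proof of (6).* Put $\eta=\kappa\log\rho/\log\log\rho$. If $r\sim\theta\eta$ with $\theta>0$ fixed, then (2) gives
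$$r\rho^{-1/H_r}=\eta^{\,1-1/\theta+o(1)}. \tag{A.9}$$
For $\theta<1$, (4) shows that $\varepsilon_r(\rho)\to0$. Hence $\liminf\Lambda(\rho)/\eta\ge1$.

Fix now $\theta>1$ and $r=\lceil\theta\eta\rceil$. Let $Z$ be the number of decoded packets. It suffices to show that $\mathbb EZ\le r+o(\eta)$ uniformly in $g$, and we may assume that more than $r$ sensors are active.

Add the signals to the noise from the weakest to the strongest. Each decoded signal multiplies the running sum by more than $1+\alpha$, so $Z\le\log_{1+\alpha}(1+\sum_jY_j)$. Concavity of $\log^2(e+x)$ gives $\mathbb EZ^2\lesssim\log^2\rho$. By the Cauchy–Schwarz inequality, any event of probability $O(\eta^{-2})$ contributes $O(\log\rho/\eta)=o(\eta)$ to $\mathbb EZ$, and can be discarded.

Let $T=\sum_{j>r}Y_j$ and $S=\mathbb ET/g_r$.

Suppose that $S>\eta^2$. We have $\operatorname{Var}T\le Sg_r^2$ and $\mathbb E\max_{j>r}Y_j^2\le2Sg_r^2$. By the Chebyshev and Markov inequalities, outside an event of probability $O(1/S)$,
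$$(1+1/\alpha)\max_{j>r}Y_j\le Sg_r/2\le T.$$
The set $\{j>r\}$ is then blocked, and $Z\le r$.

Suppose that $S\le\eta^2$. By (A.8) for the first $r$ sensors and (A.9), $F_r$ is at least a positive power of $\eta$. Hence either $g_r\le\alpha$, or (A.2) gives $\mathbb P(B_r)\ge1-O(\eta^{-2})$. In both cases we may assume that all decoded signals exceed $g_r$. If $Z'\ge1$ of them have index greater than $r$, the running-sum argument gives $T\ge g_r(1+\alpha)^{Z'-1}$. Thus
$$Z\le r+1+\log_{1+\alpha}(1+T/g_r).$$
By Jensen's inequality, the right side has mean at most $r+O(\log\eta)$. ∎

## Appendix B. Proofs of Sec. 4

**Proof of Lemma 5.** Let $P^\circ(k)$ be the lossless covariance sequence. Monotonicity gives $P(k)\ge P^\circ(k)$ on every sample path, and $P^\circ(k)\to\bar P$. By continuity of the finitely many maps $\Phi_\Gamma$,
$$\operatorname{Tr}P(k+1)\ge\operatorname{Tr}\Phi_{\Gamma(k)}(\bar P)-o(1),$$
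with a deterministic error term. If $\Gamma$ omits a sensor, then $\Phi_\Gamma(\bar P)-\bar P$ is positive semidefinite and nonzero, because that sensor has $C_i\ne0$ and $A$ is invertible. Taking $\Delta$ to be the least trace of these differences proves (a).

For (b), put $A_c=A-\bar KC$ and $\Xi=A\bar PA'+Q-\bar P\ge0$. When all packets arrive, comparison with the fixed gain $\bar K$ gives $\Phi_\Gamma(P)-\bar P\le A_c(P-\bar P)A_c'$. For any $\Gamma$ we have $\Phi_\Gamma(P)-\bar P\le A(P-\bar P)A'+\Xi$. Since $\Gamma(k)$ is independent of $P(k)$, induction gives $\mathbb EP(k)-\bar P\le\Sigma_k$, where
$$\Sigma_0=P(0),\qquad\Sigma_{k+1}=A_c\Sigma_kA_c'+\varepsilon(A\Sigma_kA'+\Xi)\ge0.$$
Let $V>0$ solve $V=A_c'VA_c+I$, and set $\varepsilon_0=1/(2\|A'VA\|)$. For $\varepsilon\le\varepsilon_0$,
$$\operatorname{Tr}(V\Sigma_{k+1})\le\operatorname{Tr}(V\Sigma_k)-\tfrac12\operatorname{Tr}\Sigma_k+\varepsilon\operatorname{Tr}(V\Xi).$$
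Summing over $k$ proves (b) with $\Delta'=2\operatorname{Tr}(V\Xi)$. ∎

**Proof of Proposition 6.** Consider a policy with mean power at most $\rho$. For all large $K$, Markov's inequality gives
$$\frac1K\sum_{k<K}\mathbb P(|u(k)|\le4\rho)\ge\frac12. \tag{B.1}$$
The fading in slot $k$ is independent of $u(k)$. Given $|u(k)|\le4\rho$, a packet is therefore lost with probability at least $\varepsilon_N(4\rho\max_is_i)$. Lemma 5(a) and (4) yield $D(\rho)\gtrsim\rho^{-1/H_N}$.

Conversely, use in every slot the ladder from the proof of (4), with received power budget $\rho\min_is_i$. Then $|u|\le\rho$, and the arrivals are i.i.d. with loss probability $\lesssim\rho^{-1/H_N}$. Lemma 5(b) applies for large $\rho$. ∎

**Proof of Proposition 7.** (a) If $ML<N$, every action either silences a sensor or gives the same positive power to $L+1$ sensors. In the second case some $m_i$ equals one. By Lemma 2(a) the loss probability is bounded below, and Lemma 5(a) gives an error floor.

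If $ML\ge N$, take $g_j=z^{M+1-\lceil j/L\rceil}$ with $z=(\rho/N)^{1/M}\ge1$. Then $m_i\le g_{i+L}/g_i=1/z$ and $F_N\le N/z\to0$. Lemmas 2(b) and 5(b) give the claim.

(b) The ladder uses $N-L+1$ levels, which proves the first statement. For the second, minimize $\sum_j\delta_j$ over
$$\Pi=\Big\{\delta\in[0,\infty)^{N-1}:\ q\sum_{l=0}^{L-1}\pi_l\delta_{i+L-1-l}\ge1\ \text{ for }1\le i\le N-L\Big\}.$$
By (A.6) and (A.7), every $\delta\in\Pi$ satisfies
$$\sum_j\delta_j\ge\sum_j\chi_j\delta_j\ge\sum_{i=1}^{N-L}\omega_i=H_N-1,$$
with equality at $\delta_j^*=a_{j-L}/q$.

Since $1/\alpha$ is not an integer, the die has the face 1, and $a_j>0$ for all $j\ge0$. Thus all $\omega_i$ are positive, and $\chi_j\le1-a_{N-1-j}<1$ for $j<L$. Any minimizer therefore has $\delta_j=0$ for $j<L$ and meets all $N-L$ constraints with equality. This triangular system has the unique solution $\delta^*$, which has $N-L$ positive entries.

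The points of $\Pi$ with fewer than $N-L$ positive entries form a closed set that excludes $\delta^*$. The objective has compact sublevel sets, so on this set it is at least $H'-1$ for some $H'>H_N$.

Take an action with all sensors active, at most $N-L$ distinct powers, and $F_N<1$. Its vector of gaps, divided by $\log(1/F_N)$, belongs to that closed set. Since $g_N\ge1/F_N$, we obtain $g_1\ge F_N^{-H'}$. By Lemma 2(a), every allowed action with $|u|\le4\rho$ thus loses a packet with probability $\gtrsim\min\{1,\rho^{-1/H'}\}$. Conclude by (B.1) and Lemma 5(a). ∎

## Appendix C. Proofs of Sec. 5

**Proof of Proposition 8.** Let $u$ activate $r\ge q+1$ sensors, so that $\alpha(r-1)\ge1$. All indices below range over the active sensors. Let $u^{(j)}$ be the action obtained by silencing sensor $j$.

Let $J$ be the index of the weakest received signal, and put $\tilde Y_i=Y_i-Y_J$. By the classical memoryless property, given $J=j$, the variables $\tilde Y_i$ with $i\ne j$ are independent exponentials with means $g_i$. They therefore have the law of the received powers under $u^{(j)}$.

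Sensor $J$ is not decoded under $u$, since $Y_J\le\alpha(r-1)Y_J\le\alpha\sum_{l\ne J}Y_l$. If sensor $i$ is decoded, then
$$\tilde Y_i>\alpha\Big(1+\sum_{l\ne i}\tilde Y_l\Big)+\big(\alpha(r-1)-1\big)Y_J\ge\alpha\Big(1+\sum_{l\ne i}\tilde Y_l\Big).$$
Every packet decoded from $Y$ is thus also decoded from $\tilde Y$.

The optimal cost-to-go is nondecreasing in the covariance. Indeed, under a fixed policy based on past arrivals, the law of the arrivals and actions does not depend on the initial covariance, and each $\Phi_\Gamma$ is monotone.

Let $\mathcal Q(u)$ be the cost of using $u$ at the current covariance and acting optimally afterwards. The coupling gives
$$\mathcal Q(u)\ge\sum_j\mathbb P(J=j)\big(\mathcal Q(u^{(j)})+\mu u_j\big).$$
If $\mathcal Q(u)$ is finite, some $u^{(j)}$ has strictly smaller cost. Hence $u$ is not optimal.

For sharpness take $N\ge q$ identical decoupled systems with equal covariances, $s_i=1$, powers $\{0,1\}$ and $K=1$. Each received packet lowers the trace by the same amount $\psi>0$. Activating $r$ sensors changes the cost by
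$$\mu r-\psi e^{-\alpha}\,r(1+\alpha)^{1-r}.$$
The sequence $r(1+\alpha)^{1-r}$ is strictly increasing for $0\le r\le q$. For small $\mu>0$, the optimal actions therefore activate exactly $q$ sensors. ∎

## Appendix D. Proofs of Sec. 6

**Proof of Proposition 10.** Apply Lemma 5(a) to each subsystem and add the results. By (B.1) and (5),
$$D^{(N)}(\rho)\ge\tfrac12\Delta\,\ell_N(4\rho)\gtrsim G_N(4\rho)\ge G_N(\rho)/4.$$

For the upper bound, take an action with $|u|\le\rho$ that loses $\lesssim G_N(\rho)$ packets on average. In every slot, assign its powers to the sensors by an independent uniform permutation. Each subsystem then has i.i.d. arrivals with loss probability $\lesssim G_N(\rho)/N$. For $c_0$ small enough, Lemma 5(b) applies to each of them.

It remains to determine when $G_N(\rho_N)/N\to0$. If this holds, the minimizers $r=r_N$ in (5) satisfy $r/N\to1$ and $N\rho_N^{-1/H_r}\to0$. For large $N$ this gives
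$$\log\rho_N\ge H_r\log N\ge(r/\kappa)\log N,$$
which is the stated condition.

Conversely, assume the condition, fix $\theta\in(0,1)$, and take $r=\lfloor\theta N\rfloor$. By (2), $N\rho_N^{-1/H_r}\le N^{1-1/\theta+o(1)}\to0$. Hence $\limsup_NG_N(\rho_N)/N\le1-\theta$. Letting $\theta\to1$ completes the proof. ∎
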